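\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dk}[1]{\mathsf{d}_{#1}}
\newcommand{\dc}{\mathsf{d}_{\mathrm{con}}}
\newcommand{\cP}{\mathcal{P}}

\title{Coresets for the $k$-Nearest-Neighbor Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{$k$-nearest-neighbor rule} labels a query point by a vote among the $k$ closest of $n$ training points. Coresets with a guarantee for every query are known for $k=1$. For larger $k$, a coreset has to preserve counts as well as distances. The usual tools either miscount, or pay a factor of $k$, or spend $1/\eps^d$ points on each neighborhood in $\RE^d$.

This paper shows that, for fixed $d\ge2$, fixed $\delta>0$ and a fixed number of classes, there is a weighted coreset of size $O(\kappa_k\log(2/\gamma_k)/\eps^{d/2+1+\delta})$. Here $\kappa_k=O(n/k)$ measures the complexity of the class boundaries and $\gamma_k$ is a margin. For every query, the coreset returns a winner of the vote in some $\eps$-approximate set of $k$ nearest-neighbors. The exponent cannot be lowered below $(d+1)/2$ when $k$ is unrestricted. The main ingredient is an analogue of $\eps$-kernels for all ranks at once. For fixed $D\ge3$, every weighted set in the unit ball of $\RE^D$ has a reweighted subset of size $O(1/\eps^{(D+1)/2+\delta})$ that preserves every quantile in every direction to within $\eps$, with no error in rank. The exponent $(D+1)/2$ is optimal for arbitrary weights.
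\end{abstract}

\section{Introduction}

Consider a \emph{training set} $P$ of $n$ distinct points in $\RE^d$, each belonging to one of $c$ \emph{classes}. The \emph{$k$-nearest-neighbor rule}, or $k$-NN rule, assigns to a query $q\in\RE^d$ a most frequent class among the $k$ points of $P$ closest to $q$. Voting is what lets the rule cope with noisy labels, and its universal consistency requires $k$ to grow with $n$~\cite{Sto}.

The cost of the rule is that it stores all of $P$. Flores-Velazco and Mount~\cite{FM20} showed that, for $k=1$, it is enough to store a \emph{coreset}, a subset that gives every query the class of one of its approximate nearest-neighbors. Their size bound depends on the boundaries between classes rather than on $n$. However, label noise typically puts a constant fraction of $P$ on these boundaries. Noisy data calls for a large $k$, and one would hope that a large $k$ also permits a small coreset.

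The difficulty is that a single vote can decide the outcome, even when the query is robust to perturbations of the distances. A coreset may therefore distort distances slightly, but it may not miscount. Snapping the points to a grid and recording multiplicities achieves this with $1/\eps^d$ points per neighborhood. This paper shows that roughly the square root of this number suffices, for every $k$.

\paragraph{Preliminaries.}
Throughout, $d$ and $c$ are constants, $0<\eps\le1/2$, and $P$ is scaled to have diameter $1$. Let $B(q,r)$ denote a closed ball, and $\dk{k}(q)$ the distance from $q$ to its $k$th closest point of $P$. An \emph{$\eps$-approximate $k$-NN set} of $q$ is a set $N\subseteq P$ of exactly $k$ points with
\[
P\cap B(q,(1-\eps)\dk{k}(q))\ \subseteq\ N\ \subseteq\ B(q,(1+\eps)\dk{k}(q)).
\]

A \emph{weighted set} is a finite set with positive real weights $w$, and $w(A)$ denotes its weight inside $A$. On such a set, the $k$-NN rule collects $k$ units of weight in order of distance from $q$, using the last point fractionally, and returns a class of largest collected weight. Ties are broken arbitrarily. A weighted subset $R\subseteq P$ of total weight $n$ is an \emph{$\eps$-coreset for the $k$-NN rule} if, for every $q\in\RE^d$, any class returned on $R$ is a most frequent class in some $\eps$-approximate $k$-NN set of $q$. In particular, if all these sets have the same unique winner, then $R$ returns it.

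Call a ball \emph{contested} if it contains at least $k/c$ points from each of two classes. We assume that such a ball exists, since otherwise the same class wins every vote. Let $\dc(q)$ be the radius of the smallest contested ball centered at $q$. This function is $1$-Lipschitz. Define the \emph{margin} $\gamma_k=\min_{p\in P}\dc(p)$, and let $\kappa_k$ be the largest number of pairwise disjoint balls $B(p,\dc(p))$ with $p\in P$. Clearly, $\kappa_k\le cn/(2k)$.

For $k=1$, $\dc(p)$ is the distance from $p$ to its \emph{nearest-enemy}, the closest point of another class. Hence $\gamma_1$ is the margin $\gamma$ used in~\cite{FM20}, and $\kappa_1$ is at most the number $\kappa$ of nearest-enemy points.

\paragraph{Related Work.}
Condensation for $k=1$ began with the consistent subsets of Hart~\cite{Har}, which need only classify the training points correctly. Gottlieb, Kontorovich and Nisnevitch~\cite{GKN} observed that this criterion has no direct analogue for $k>1$, because $P$ itself may violate it. The coresets of~\cite{FM20} handle all queries for $k=1$, and have size $O(\kappa\log(1/\gamma)/\eps^{\mathrm{ddim}+1})$ in a space of doubling dimension $\mathrm{ddim}$. Later work on boundary-sensitive search~\cite{FM21} and on exact reduction~\cite{Epp} also concerns $k=1$.

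For general $k$, Mount et al.~\cite{MNSW} gave a query-sensitive classification algorithm that retains the whole training set. Har-Peled and Kumar~\cite{HK} approximate $\dk{k}(q)$ in logarithmic time with roughly $(n/k)/\eps^{d}$ space. Unlike ours, their bound does not involve a margin.

Exponents near half the dimension are familiar from convex approximation~\cite{Dud}. An $\eps$-kernel preserves the extreme point in every direction of $\RE^D$ with $O(1/\eps^{(D-1)/2})$ points~\cite{AHV,Cha}. Agarwal, Har-Peled and Yu~\cite{AHY} preserve the $k$ most extreme points with $O(k/\eps^{(D-1)/2})$ points. This is very good for small $k$, but gives no compression for the median. Sampling and discrepancy give sizes independent of $k$, at the price of an error in rank~\cite{Mat}. Allowing error in position but not in rank is the absolute model of range searching of da Fonseca and Mount~\cite{dFM}. There, halfspace counting uses $O(1/\eps^D)$ space, and the exponent $(D+1)/2$ appears for idempotent operations, where counting a point twice is harmless.

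Our analysis draws on the work of Cohen, Pohoata and Zakharov~\cite{CPZ}, who proved lower bounds for point-line incidences in the plane in order to attack Heilbronn's triangle problem. Section~\ref{sec:inc} follows their strategy, and proves from scratch the weighted $D$-dimensional estimate that we need.

\paragraph{Contributions.}
Running times refer to the real RAM model, and their exponents depend on the dimension. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, the number of classes, and $\delta>0$. For every training set $P\subset\RE^d$ and every $k$, there is a weighted subset of size
\[
O\Big(\kappa_k\,\log\frac{2}{\gamma_k}\ (1/\eps)^{d/2+1+\delta}\Big)
\]
that is an $\eps$-coreset for the $k'$-NN rule for all $k\le k'\le n$ simultaneously. The hidden constant does not depend on $k$. The subset can be computed in expected polynomial time.
\end{theorem}

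The exponent improves on that of a grid for every $d\ge3$. Taking $k=1$, a single subset of size $O(\kappa\log(2/\gamma)/\eps^{d/2+1+\delta})$ serves every number of neighbors. The results behind and around the theorem are these:
\begin{itemize}
\item We introduce \emph{quantile kernels}, which preserve all directional quantiles of a weighted set with no error in rank, and show that they yield coresets for the $k$-NN rule (Theorem~\ref{thm:vote}).
\item We determine their optimal exponent. In the unit ball of $\RE^D$, for fixed $D\ge3$, size $O(1/\eps^{(D+1)/2+\delta})$ always suffices (Theorem~\ref{thm:kernel}), and some weighted sets need $\Omega(1/\eps^{(D+1)/2})$ (Theorem~\ref{thm:lowker}).
\item We show that, for a suitable exponentially large $k$, coresets for the $k$-NN rule may need $\Omega(\eps^{-(d+1)/2}/\log(1/\eps))$ points, even with two classes, $\kappa_k=1$ and constant margin (Theorem~\ref{thm:lownn}).
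\end{itemize}
Thus the best exponent in Theorem~\ref{thm:main} lies between $(d+1)/2$ and $(d+2)/2$. We do not close this gap.

\section{Coreset Characterization}

\subsection{Quantile-Sensitive Condensation}

Let $X\subset\RE^D$ have weights $w$. A subset of $X$ with new weights $w'$ is an \emph{$\eps$-quantile kernel} of $X$ if, for every unit vector $\theta$ and every real $t$,
\begin{equation}\label{eq:ker}
w\{\theta\cdot x>t+\eps\}\ \le\ w'\{\theta\cdot x>t\}\ \le\ w\{\theta\cdot x>t-\eps\}.
\end{equation}
This forces the two total weights to be equal. Conversely, if the totals are equal, then the right inequality for $-\theta$ and all $t$ implies the left one for $\theta$. Note also that an $\eps'$-quantile kernel of an $\eps$-quantile kernel is an $(\eps+\eps')$-quantile kernel.

The standard lifting map transfers this guarantee to balls. For a set $C\subset B(y,\ell)$ in $\RE^d$, its \emph{lift} consists of the points $(\bar p,|\bar p|^2)\in\RE^{d+1}$ with unit weights, where $\bar p=(p-y)/\ell$ and $p\in C$.

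\begin{lemma}\label{lem:ball}
Let $w$ be the weights on $C$ given by an $\eps$-quantile kernel of its lift. For all $q\in\RE^d$ and $t\ge\ell$,
\[
w(B(q,t))\le|C\cap B(q,(1+3\eps)t)|\qquad\text{and}\qquad|C\cap B(q,t)|\le w(B(q,(1+3\eps)t)).
\]
\end{lemma}

\begin{proof}
Assume $y=0$ and $\ell=1$. If $|q|>t+1$, both left sides vanish. Otherwise, $|p-q|^2$ is an affine function of the lifted point, with gradient of length at most $1+2|q|\le5t$. By~\eqref{eq:ker}, both inequalities hold with the squared radius $t^2+5\eps t\le(1+3\eps)^2t^2$ on the right.
\end{proof}

\subsection{Guarantees on the Vote}

Partition $P$ into \emph{clusters} as follows. While there is an unassigned point $y$, form a cluster from all unassigned points of $B(y,\ell)$, where $\ell=\dc(y)/20$. By the Lipschitz property, $\ell\le\dc(p)/19$ for every point $p$ of this cluster.

\begin{lemma}\label{lem:clusters}
There are $O(\kappa_k\log(2/\gamma_k))$ clusters.
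\end{lemma}

\begin{proof}
Scan the balls $B(p,\dc(p))$, $p\in P$, by increasing radius, and keep each one that is disjoint from those already kept. At most $\kappa_k$ are kept, and every $p\in P$ is within distance $2\dc(p)$ of the center of one of them. The cluster centers with $\dc(y)\in[r,2r)$ are therefore covered by $\kappa_k$ balls of radius $4r$. They are also more than $r/20$ apart, so there are $O(\kappa_k)$ of them. Finally, $\gamma_k\le\dc(y)\le1$.
\end{proof}

\begin{theorem}\label{thm:vote}
Replace the points of each class in each cluster by an $(\eps/9)$-quantile kernel of their lift. The resulting weighted set $R$ is an $\eps$-coreset for the $k'$-NN rule, for every $k\le k'\le n$.
\end{theorem}

\begin{proof}
Fix a query $q$ and let $r=\dk{k'}(q)$. We distinguish two cases.

\medskip\noindent\textbf{Case 1 (Far from the boundary):} $\dc(q)>2r$.
Let $\Delta=\dc(q)$. A cluster that meets $B(q,0.7\Delta)$ has diameter at most $2\cdot1.7\Delta/19<0.2\Delta$, and each class keeps its total weight in each cluster. Hence $R$ has weight at least $k'$ in $B(q,0.7\Delta)$, and all votes come from this ball. The winner on $R$ collects at least $k'/c$, so it has at least $k/c$ points of $P$ in $B(q,0.9\Delta)$. The same holds for the winner of the exact rule on $P$. As this ball is not contested, the two winners coincide.

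\medskip\noindent\textbf{Case 2 (Near the boundary):} $\dc(q)\le2r$.
Let $n_j(t)$ be the number of points of class $j$ in $P\cap B(q,t)$, and let $w_j(t)$ be the corresponding weight in $R$. Every cluster that meets $B(q,2r)$ has $\ell\le4r/19<r/2$. With $\lambda=1+\eps/3$, Lemma~\ref{lem:ball} gives
\[
w_j(t)\le n_j(\lambda t)\quad\text{and}\quad n_j(t)\le w_j(\lambda t)\qquad\text{for } r/2\le t\le2r.
\]
Thus the rule on $R$ stops at a distance between $r/\lambda$ and $\lambda r$. Since $\lambda^2\le1+\eps$, the weight $v_j$ that it collects from class $j$ satisfies
\[
n_j((1-\eps)r)\ \le\ v_j\ \le\ n_j((1+\eps)r).
\]
The $v_j$ sum to $k'$. Round each of them up or down so that the sum is unchanged and the winner is rounded up. The bounds above are integers, so they still hold. The rounded values are then the class counts of an $\eps$-approximate $k'$-NN set, in which the winner on $R$ is a most frequent class.
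\end{proof}

To prove Theorem~\ref{thm:main}, it remains to compute small quantile kernels in dimension $D=d+1$.

\section{Coreset Computation}

\subsection{Lower Bounds}

Both lower bounds use nets on concentric spheres. Assume that $\eps$ is sufficiently small.

\begin{lemma}\label{lem:seq}
In $\RE^d$ there are $N=\Theta(\eps^{-(d+1)/2})$ points $q_1,\dots,q_N\in B(0,1/4)$ and unit vectors $\theta_i$ such that $\theta_i\cdot(q_i-q_j)\ge\max(100\eps,\,2|q_i-q_j|^2)$ whenever $i<j$.
\end{lemma}

\begin{proof}
Take spheres about the origin with radii in $[1/8,1/4]$, spaced $100\eps$ apart, and a maximal $10\sqrt\eps$-separated set on each. Order the points by decreasing norm, and let $\theta_i=q_i/|q_i|$. For $i<j$,
\[
\theta_i\cdot(q_i-q_j)=\frac{|q_i-q_j|^2+|q_i|^2-|q_j|^2}{2|q_i|}\ge2|q_i-q_j|^2.
\]
This exceeds $100\eps$ for points on the same sphere. For different spheres, use $\theta_i\cdot(q_i-q_j)\ge|q_i|-|q_j|$.
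\end{proof}

\begin{theorem}\label{thm:lowker}
There is a weighted set in the unit ball of $\RE^D$ all of whose $\eps$-quantile kernels have size $\Omega(\eps^{-(D+1)/2})$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:seq} in $\RE^D$, and give $q_i$ the weight $w_i=(2N)^i$. By~\eqref{eq:ker}, a kernel has weight between $w_i$ and $\sum_{j\le i}w_j\le2w_i$ in the halfspace $\theta_i\cdot x>\theta_i\cdot q_i-2\eps$. If it had fewer than $N$ points, one of them would have weight in $(w_i/N,2w_i]$. These $N$ intervals are disjoint, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lownn}
There is a two-class training set in $\RE^d$ and a value $k=2^{\Theta(\eps^{-(d+1)/2})}$, with $\kappa_k=1$ and $\gamma_k=\Omega(1)$, for which every $\eps$-coreset for the $k$-NN rule has size $\Omega(\eps^{-(d+1)/2}/\log(1/\eps))$. This holds even if the coreset may use points outside $P$.
\end{theorem}

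\begin{proof}
We omit the final scaling to diameter $1$. Let $x_i=q_i+(1-5\eps)\theta_i$ and $y_i=q_i-(1+5\eps)\theta_i$. For $i<j$, Lemma~\ref{lem:seq} gives
\[
|x_i-q_j|\ge1+95\eps\qquad\text{and}\qquad|y_i-q_j|^2\le(1+5\eps)^2-150\eps<(1-5\eps)^2.
\]
Let $m_i=2^{N-i}$, $m=\sum_im_i$, and $k=2m-1$. Choose one of the two classes, $\chi_i$, for each $i$. Place $m_i$ points of class $\chi_i$ at $x_i$, another $m_i$ of class $\chi_i$ at the origin, and $m_i$ points of the other class at $y_i$. Move each point by at most $\eps$ to make them distinct. A contested ball contains at least $2m$ of the $3m$ points, so $\kappa_k=1$. It contains either points from both the origin and elsewhere, or points from both $x_1$ and $y_1$, so $\gamma_k=\Omega(1)$.

Consider the query $q_j$. Call a point \emph{near} if its distance is at most $1-4\eps$, and \emph{far} if it is at least $1+4\eps$. Each $i<j$ contributes $m_i$ near points to each class, and its remaining points are far. Index $j$ contributes $2m_j$ near points of class $\chi_j$, and its remaining points are far. Hence class $\chi_j$ has at least $\sum_{i<j}m_i+2m_j>m$ near points. The other class has at most $\sum_{i<j}m_i+2\sum_{i>j}m_i<m$ points that are not far. An $\eps$-approximate $k$-NN set that contains a far point contains all near points. So $\chi_j$ has a majority in every such set, and a coreset must return $\chi_j$ at $q_j$.

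It remains to count the answer patterns of weighted sets with at most $M\le N$ points, breaking distance ties by index. We use the fact that $t\ge2$ polynomials of bounded degree in $v$ variables have $t^{O(v)}$ sign patterns~\cite{PR}. There are $2^{O(M)}$ labelings, and $N^{O(M)}$ possibilities for the distance orders from the $N$ queries. Given these, the answers are determined by comparing $O(NM)$ partial sums of the $M$ weights with $k/2$ and $k$, which leaves $N^{O(M)}$ possibilities. All $2^N$ patterns must occur, so some choice of the $\chi_i$ requires $M=\Omega(N/\log N)$.
\end{proof}

\subsection{Canonical Subsets for Halfspaces}\label{sec:canon}

From now on, fix $D\ge3$ and $0<\zeta\le1/2$, and set
\[
\sigma'=\tfrac{D+1}{2}+\zeta,\qquad\sigma=\sigma'+\zeta,\qquad s=\sigma+\zeta.
\]
Let $X\subset[0,1)^D$ be a weighted set, and let $\eps\le1$ be \emph{dyadic}, that is, a power of $1/2$. Write a point as $x=(u,z)$ with $u\in[0,1)^{D-1}$. A \emph{hyperplane} is a pair $h=(a,b)\in[0,1)^{D-1}\times\RE$. Define
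\[
\omega(x,h)=z+a\cdot u+b,\qquad S_h=\{x\in X:-\eps\le\omega(x,h)\le0\}.
\]
We call $S_h$ the \emph{slab} of $h$. A set $V\subseteq X$ \emph{errs} on $x$ for $h$ if either $x\in V$ and $\omega(x,h)\le0$, or $x\notin V$ and $\omega(x,h)>\eps$. Its \emph{error} for $h$ is $(\sum w(x)^2)^{1/2}$, summed over the points on which it errs.

Our plan is to assemble every halfspace from few canonical subsets, up to an error much smaller than the weight of its slab. The algorithm will preserve the weight of each canonical subset exactly, and the slab will absorb what remains. Note that an empty slab allows no error at all.

\begin{theorem}\label{thm:canon}
There is a constant $\rho>0$ such that, for all dyadic $\eps_0\le\rho$ and $\eps\le1$, there is a family of at most $2(2D/\eps_0)^D\eps^{-s}$ subsets of $X$ with the following property. For every hyperplane $h$, some disjoint union $V_h$ of these subsets has error $O(\eps_0^\zeta)\,w(S_h)$. The family can be computed in time polynomial in $|X|$, $1/\eps$ and $1/\eps_0$.
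\end{theorem}

\paragraph{Boxes and cells.}
The proof recurses on certain sets of pairs $(x,h)$. Let $I,J\subseteq[0,1)^{D-1}$ be half-open dyadic cubes with lowest corners $u_0,a_0$. Let $\eta$ be the product of their side lengths, and let $v$ be an integer. The associated \emph{box}, of \emph{size} $\eta$, is
\[
\{(x,h):\ u\in I,\ \ a\in J,\ \ v\eta\le b+a\cdot u_0<(v+1)\eta\}.
\]
Boxes correspond to the phase space rectangles of~\cite{CPZ}. To \emph{rescale} a box, map $I$ and $J$ onto $[0,1)^{D-1}$ by homotheties $u\mapsto u'$ and $a\mapsto a'$, and put
\[
z'=\frac{z+a_0\cdot(u-u_0)}{\eta}+v,\qquad b'=\frac{b+a\cdot u_0}{\eta}-v\ \in[0,1).
\]
Then $x'=(u',z')$ depends only on $x$, $h'=(a',b')$ depends only on $h$, and
\begin{equation}\label{eq:rescale}
\omega(x',h')=\omega(x,h)/\eta.
\end{equation}

Let $\Lambda$ be a power of two and $g$ an integer, both chosen below, and let $\rho=\Lambda^{-3g}$. A box has \emph{type} $(i,j)$ if $I$ and $J$ have sides $\Lambda^{-i}$ and $\Lambda^{-j}$. For $\eps\le\rho$, a \emph{cell} is any of the following:
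\begin{itemize}
\item a box of type $(i,j)$, where $0\le i,j\le g$;
\item a box with $I=[0,1)^{D-1}$ and size $\eta\ge\eps$, which just confines $h$ to a dyadic cube of side $\eta$;
\item a \emph{point cell} of size $\eta\in[\eps,1]$, which just confines $x$ to a dyadic cube of side $\eta$.
\end{itemize}

\paragraph{Rich cubes.}
For $T>0$, a dyadic cube $Q$ of side $r\in[\eps,\rho]$ is \emph{$T$-rich} if it carries weights $0\le\nu_Q\le w$ such that $\nu_Q(Q)=Tr^\sigma$, and $\nu_Q(Q')\le T(r')^\sigma$ for every dyadic subcube $Q'$ of side $r'\ge\eps$. A $T$-rich cube is also $T'$-rich for $T'<T$.

The next lemma says that if hyperplanes pass near rich cubes in a well-spread way, then one of them has a heavy slab. It is proved in Section~\ref{sec:inc}.

\begin{lemma}\label{lem:inc}
For every $K\ge1$ there are $\Lambda$, $g$ and $c_0>0$, depending only on $D,\zeta,K$, such that the following holds for all dyadic $\eps\le\rho$. Let $T$ be a positive function on hyperplanes. Let $\mu$ be a probability measure on finitely many pairs $(x,h)$, in each of which $|\omega(x,h)|\le\rho$ and $x\in X$ lies in a $T(h)$-rich cube. If every cell of size $\eta$ has measure at most $K\eta^\sigma$, then some $h$ occurring in these pairs satisfies $w(S_h)\ge c_0\,\eps\,T(h)$.
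\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:canon}]
Let $C_1=\sum_{l\ge0}(l+3)2^{-l\zeta}$, and apply Lemma~\ref{lem:inc} with $K=2(D+2)C_1$. This fixes $\rho$. Let $A=2(2D/\eps_0)^D$. We show by induction on $1/\eps$ that $A\eps^{-s}$ subsets achieve error at most $e(\eps)\,w(S_h)$. Here $e(\eps)=C_2\sum r^\zeta$, the sum is over dyadic $r$ with $\eps\le r<\eps_0$, and $C_2$ is a constant.

If $\eps\ge\eps_0$, use the dyadic cubes with side in $(\eps_0/2D,\eps_0/D]$. The function $\omega(\cdot,h)$ varies by less than $\eps$ on each. So the union of the cubes contained in $\{\omega>0\}$ has error zero.

Now let $\eps<\eps_0$. The requirement for $h$ depends only on how the values $\omega(x,h)$, $x\in X$, compare with $-\eps$, $0$ and $\eps$. It thus suffices to handle $O(|X|^D)$ representative hyperplanes. If $S_h\ne\emptyset$, let $T(h)=2w(S_h)/(c_0\eps)$. Otherwise, let $T(h)$ be the smallest weight in $X$, so that every point of $X$ lies in a $T(h)$-rich cube of side $\eps$. Call a pair $(x,h)$ \emph{bad} if $|\omega(x,h)|\le\rho$ and $x\in X$ lies in a $T(h)$-rich cube.

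\medskip\noindent\emph{Covering the bad pairs.}
No $h$ satisfies the conclusion of Lemma~\ref{lem:inc}. Hence any measure on the bad pairs that gives each cell at most $\eta^\sigma$ has total mass less than $1/K$. By linear programming duality, there are values $y\ge0$ on the cells, with $\sum y\,\eta^\sigma\le1/K$, that sum to at least $1$ over the cells containing any bad pair. \emph{Select} the cells with $y\ge\eta^\zeta/C_1$. A pair lies in at most $l+3$ cells of size $2^{-l}$, so every bad pair lies in a selected cell. Moreover,
\begin{equation}\label{eq:cover}
\sum_{\text{selected}}\eta^s\ \le\ \frac{C_1}{K}=\frac1{2(D+2)}.
\end{equation}
In particular, each selected cell has $\eps\le\eta\le1/2$.

\medskip\noindent\emph{The family.}
It consists of three kinds of subsets.
\begin{enumerate}
\item For each maximal selected point cell, scale its cube to the unit cube, and take the family given by induction with parameter $\eps/\eta$. Let $X'$ be the set of points outside these cubes.
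\item For each selected box, rescale its \emph{column} $\{x\in X':u\in I\}$. Take the set of points with $z'\ge1$. For each of the $D+1$ layers $l\le z'<l+1$, where $-D\le l\le0$, take also the family given by induction with parameter $\eps/\eta$.
\item Take the intersections of $X'$ with the dyadic cubes whose side is in $(\rho/2D,\rho/D]$.
\end{enumerate}
By~\eqref{eq:cover}, the number of subsets is at most $(D+2)A\eps^{-s}\sum\eta^s+(2D/\rho)^D\le A\eps^{-s}$.

\medskip\noindent\emph{The error.}
Fix a representative $h$, and consider the selected boxes whose conditions on $(a,b)$ it satisfies. Their cubes $I$ are nested or disjoint. Keep one box for each maximal $I$. In its column, the points with $z'\ge1$ have $\omega>0$ and are put into $V_h$. The points with $z'<-D$ have $\omega<0$ and are left out. On each layer, and on each cube from item~1, use the union provided by induction. These sets of points are disjoint, and rescaling preserves slabs and errors by~\eqref{eq:rescale}. Their combined error is therefore at most $e(2\eps)\,w(S_h)$.

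The remaining points form a union of sets from item~3. Put such a set into $V_h$ if its cube lies in $\{\omega>0\}$. If this errs on $x$, then $|\omega(x,h)|\le\rho$. But $(x,h)$ lies in no selected cell, so it is not bad, and $x$ lies in no $T(h)$-rich cube.

To bound the weights of such points, choose maximal weights $0\le\nu\le w$ subject to $\nu(Q)\le T(h)r^\sigma$ for all dyadic cubes $Q$ of side $r\in[\eps,\rho]$. A point with $\nu(x)<w(x)$ lies in a cube whose constraint is tight, and this cube is $T(h)$-rich. So $\nu=w$ on the points in question. Each of them has weight at most $T(h)\eps^\sigma$, and together they weigh at most $\rho^{-D}T(h)$. If $S_h=\emptyset$, there are no such points. Otherwise, their error is at most
\[
\rho^{-D/2}\,T(h)\,\eps^{\sigma/2}=C_2\,\eps^{\sigma/2-1}\,w(S_h)\le C_2\,\eps^\zeta\,w(S_h),
\]
where $C_2=2\rho^{-D/2}/c_0$, and the last step uses $D\ge3$. Since $e(2\eps)+C_2\eps^\zeta=e(\eps)$, the induction is complete.

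\medskip\noindent\emph{Running time.}
By~\eqref{eq:cover} there are $O(\eps^{-s})$ recursive calls. Rich cubes are found bottom-up, since the largest admissible weight in a cube is the minimum of $Tr^\sigma$ and the sum of this quantity over its children (or its weight, if $r=\eps$). The linear program has polynomial size and a $0/1$ matrix, and its costs $\eta^\sigma$ may be rounded to powers of two after adjusting $K$.
\end{proof}

\subsection{An Algorithm for Quantile Kernels}

Points are discarded by partial coloring. We use a simple variant of the random walk of Lovett and Meka~\cite{LM}.

\begin{lemma}\label{lem:color}
Given a subspace $H\subseteq\RE^N$ of codimension at most $N/4$, and $N^{O(1)}$ vectors $f$, one can find in expected polynomial time a point $\xi\in H\cap[-1,1]^N$ that has at least $N/4$ coordinates equal to $-1$ and satisfies $|f\cdot\xi|=O(\log N)\,|f|$ for all the given $f$.
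\end{lemma}

\begin{proof}
Start at $\xi=0$, and call a coordinate \emph{frozen} if it equals $\pm1$. While fewer than $N/2$ are frozen, the vectors of $H$ that vanish on them form a space of dimension at least $N/4$. Pick a random member $v$ of an orthonormal basis of this space. Take the largest $t\le1$ with both $\xi\pm tv\in[-1,1]^N$, and move to one of these two points at random.

If $t=1$, then $|\xi|^2$ grows by $1$ in expectation. If $t<1$, a new coordinate freezes with probability at least $1/2$. The expected number of steps is thus at most $3N$, and the walk ends within $6N$ steps with probability at least $1/2$. Over these steps, $f\cdot\xi/|f|$ is a martingale with increments bounded by $1$ and total conditional variance at most $24$. By Freedman's inequality~\cite{Fre}, its absolute value exceeds $r$ with probability at most $2\exp(-r^2/(48+2r))$. Take a union bound, restart on failure, and negate $\xi$ if necessary.
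\end{proof}

\begin{theorem}\label{thm:kernel}
Fix $D\ge3$ and $\delta>0$. Every weighted set in the unit ball of $\RE^D$ has an $\eps$-quantile kernel of size $O(1/\eps^{(D+1)/2+\delta})$, computable in expected polynomial time.
\end{theorem}

\begin{proof}
Choose $\zeta<\delta/3$ and scale the set into $(0,1)^D$. The algorithm works in rounds. On a set of $N$ points, for $N$ larger than a constant, a round consists of these steps:
\begin{enumerate}
\item For each of the $D2^D$ ways to reflect the coordinates and choose the last one, compute the family of Theorem~\ref{thm:canon}. Take $\eps_0$ to be a sufficiently small dyadic number of order $(\log N)^{-1/\zeta}$. In place of $\eps$, use the smallest dyadic $\eps_N$ for which the size bounds total at most $N/4-1$. Thus $\eps_N=N^{-1/s}\log^{O(1)}N$.
\item Let $H$ be the space of vectors $\xi$ for which $w(x)\xi(x)$ sums to zero over $X$ and over every canonical subset.
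\item For each representative $h$, let $G_h$ be obtained from $V_h$ by correcting the points on which it errs. Define $f_h(x)=w(x)(\mathbf 1_{G_h}(x)-\mathbf 1_{V_h}(x))$, so that $|f_h|$ is the error of $V_h$.
\item Apply Lemma~\ref{lem:color}, set $w'(x)=(1+\xi(x))\,w(x)$, and discard the points of weight zero.
\end{enumerate}
At least a quarter of the points are discarded, and the total weight is unchanged. Since $w'(V_h)=w(V_h)$, the choice of $\eps_0$ gives
\[
w'(G_h)-w(G_h)=f_h\cdot\xi\le O(\eps_0^\zeta\log N)\,w(S_h)\le w(S_h).
\]
Within $X$ we have $\{\omega>\eps_N\}\subseteq G_h\subseteq\{\omega>0\}$. Therefore, for every hyperplane,
\[
w'\{\omega>\eps_N\}\ \le\ w(G_h)+w(S_h)\ \le\ w\{\omega\ge-\eps_N\}.
\]
The gradient of $\omega$ has length at least $1$, and the orientations of step~1 cover a dense set of directions. Hence the right inequality of~\eqref{eq:ker} holds in all directions with parameter $3\eps_N$. So the round outputs a $3\eps_N$-quantile kernel.

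Repeat until at most $N_0$ points remain. The sizes decrease at least geometrically, so the errors sum to $N_0^{-1/s}\log^{O(1)}N_0$. As $s<(D+1)/2+\delta$, it suffices to take $N_0=O(1/\eps^{(D+1)/2+\delta})$.
\end{proof}

Lifts lie in a ball of radius $\sqrt2$ in $\RE^{d+1}$. Hence Lemma~\ref{lem:clusters} and Theorems~\ref{thm:vote} and~\ref{thm:kernel} give Theorem~\ref{thm:main}, once Lemma~\ref{lem:inc} is established.

\section{Incidence Estimate}\label{sec:inc}

As in~\cite{CPZ}, we pass to a uniform subset, zoom into a box where the set of directions is stable, and count incidences there at a coarse scale. A Fourier estimate then carries the count down to scale $\eps$. Our setting adds two requirements. The incidences must be measured by the given weights $w$, and a point may only be used for hyperplanes whose threshold $T$ is no larger than its own.

\subsection{Two Auxiliary Lemmas}

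The first lemma is a form of the high-low inequality, which goes back to Roth~\cite{Rot} (compare~\cite[Theorem~1.7]{CPZ}). Write $\alpha^*(r)$ for the largest $\alpha$-measure of an axis-parallel cube of side $r$.

\begin{lemma}\label{lem:fourier}
Let $\alpha$ and $\beta$ be measures of mass $p$ in a fixed bounded region of $\RE^D$, and let $\Phi(\lambda)=\iint e^{\mathrm i\lambda\omega(x,h)}\,d\alpha(x)\,d\beta(h)$. For $L\ge1$,
\[
\int_{L\le|\lambda|\le2L}|\Phi(\lambda)|\,d\lambda=O\Big(p\,L^{(D+1)/2}\sqrt{\alpha^*(1/L)\,\beta^*(1/L)}\Big).
\]
\end{lemma}

\begin{proof}
Write $\hat\alpha(\xi)=\int e^{\mathrm i\xi\cdot x}d\alpha$. Let $\phi$ be an even Schwartz function with $\hat\phi=1$ on the unit ball, and let $\phi_L(x)=L^D\phi(Lx)$. Bounding the squared $L^2$ norm by the product of the $L^1$ and $L^\infty$ norms,
\begin{equation}\label{eq:l2}
\big\||\phi_L|*\alpha\big\|_2^2=O(pL^D\alpha^*(1/L)),
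\end{equation}
and likewise for $\beta$. By Plancherel's theorem, $\int_{|\xi|\le L}|\hat\alpha|^2$ obeys the same bound.

By symmetry we consider $\lambda>0$. Choose $|\chi(\lambda)|=1$ with $\chi\Phi=|\Phi|$. Fix a Schwartz function $\psi(a)$ with compactly supported Fourier transform and $|\psi|\ge1$ on the given region. Define
\[
G(a,b)=\psi(a)\int_L^{2L}\chi(\lambda)\,e^{\mathrm i\lambda b}\,\hat\alpha(\lambda a,\lambda)\,d\lambda,
\]
so that $\int_L^{2L}|\Phi|\le\int|G|\,d\beta$. The spectrum of $G$ lies in a ball of radius $CL$, for a constant $C\ge1$. Hence $G=G*\phi_{CL}$, and Cauchy--Schwarz with~\eqref{eq:l2} gives
\[
\int|G|\,d\beta=O\Big(\|G\|_2\sqrt{pL^D\beta^*(1/L)}\Big).
\]
By Plancherel's theorem in $b$, we have $\|G\|_2^2=2\pi\int\!\int_L^{2L}|\psi(a)|^2|\hat\alpha(\lambda a,\lambda)|^2\,d\lambda\,da$. The substitution $\xi=(\lambda a,\lambda)$ has Jacobian $\lambda^{D-1}$. So the integral of $|\hat\alpha(\lambda a,\lambda)|^2$ over $|a|\le2^l$ is $O(2^{lD}pL\,\alpha^*(1/L))$. Since $\psi$ decays rapidly, $\|G\|_2^2=O(pL\,\alpha^*(1/L))$, and the lemma follows.
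\end{proof}

The second lemma locates the box to zoom into. It plays the role of the search for an effective triple in~\cite{CPZ}.

\begin{lemma}\label{lem:walk}
For every $A\ge1$ there is an integer $m$ such that the following holds for all $g>m$. Let $F:\{0,\dots,g\}^2\to\RE$ satisfy $F(0,0)\le1$ and $F(i,j)\ge\sigma(i+j)-1$, and suppose that $F$ grows by at most $A$ when one argument grows by $1$. Let $U$ be a set of at most $Am$ positions. Then some $(i,j)\notin U$ with $i+j<m$ satisfies
\begin{equation}\label{eq:good}
F(i+t,j)+F(i,j+t)-2F(i,j)\ge2\sigma't\qquad\text{for all integers }0\le t\le g-m.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. To each position outside $U$ with $i+j<m$, assign a value $t\ge1$ that violates~\eqref{eq:good}. On $U$, assign $t=1$. Consider the random walk from $(0,0)$ that adds $t$ to a uniformly chosen coordinate, and stops once $i+j\ge m$. Let $\pi_{ij}$ be the probability that it takes a step from $(i,j)$. In expectation, $F-\sigma'(i+j)$ decreases in steps from outside $U$, and grows by at most $A$ in steps from $U$. It starts at most $1$ and ends at least $\zeta m-1$. Hence
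\[
\zeta m-2\ \le\ A\sum_U\pi_{ij}\ \le\ A\Big(Am\sum\pi_{ij}^2\Big)^{1/2}.
\]
It suffices to prove $\sum\pi_{ij}^2=O(m/\log m)$, which is a contradiction for large $m$.

Let $l=\lfloor\frac12\log_2m\rfloor$ and $\psi(y)=\frac1l\sum_r\min(|y|,r)$, summed over $r=1,2,4,\dots,2^{l-1}$. Then $0\le\psi\le\sqrt m/l$, $\psi(0)=0$, and $\psi(y)\ge1$ for $|y|\ge1$. We claim that
\begin{equation}\label{eq:psi}
\psi(y+t)+\psi(y-t)-2\psi(y)\ge-8\min(t,m)/l.
\end{equation}
The second difference of $\min(|y|,r)$ is at least $-2\min(t,r)$. So the terms with $r\le t$ contribute at least $-4t$ in total. A term with $r>t$ is negative only if $r$ is within $t$ of $|y|$, which holds for at most two such terms. This gives the bound $-8t/l$, and the bound $-8m/l$ follows from the range of $\psi$.

Run two independent walks, always advancing one with the smaller value of $i+j$, until both have stopped. If both take a step from the same position, then at some moment they are both there. Let $Y$ be the difference between their values of $i-j$. A step taken while the walks coincide increases $\psi(Y)$ by at least $1$. By~\eqref{eq:psi}, any other step decreases it by at most $4\min(t,m)/l$ in expectation. The values $\min(t,m)$ sum to at most $2m$ along each walk. So the expected number of common positions, which is $\sum\pi_{ij}^2$, is at most $(\sqrt m+16m)/l$.
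\end{proof}

\subsection{Proof of Lemma~\ref{lem:inc}}

Let $M=\lceil(D+3)/\zeta\rceil$, and let $m$ be given by Lemma~\ref{lem:walk} for $A=DM^2$. Choose $g\ge m+M$ with $\zeta(g-m)\ge Dm$. The base $\Lambda$ is chosen last. Below, hidden constants depend only on $D,\zeta,K$, and $o(1)$ refers to $\Lambda\to\infty$, uniformly in the remaining data. Put $\tau=\Lambda^{-M}$.

\paragraph{Making the measure uniform.}
Let $\cP_{ij}$ be the partition of the pairs according to their boxes of all types $(i',j')$ with $i'\le i$ and $j'\le j$. We record two facts about these partitions. If $u_0$ is the corner of a cube of side $\Lambda^{-i}$ and $u_1$ is the corner of a subcube, then $a\cdot(u_1-u_0)$ varies by $O(\Lambda^{-i-j})$ as $a$ ranges over a cube of side $\Lambda^{-j}$. It follows that:
\begin{itemize}
\item a box meets $O(1)$ boxes of each coarser type, so a box of type $(i,j)$ meets $O(1)$ parts of $\cP_{ij}$;
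\item a box of type $(i,j)$ meets $O(\Lambda^D)$ boxes of types $(i+1,j)$ and $(i,j+1)$.
\end{itemize}
Also, $\cP_{00}$ has $O(1)$ parts, because $|\omega|\le\rho$ keeps $b$ bounded.

Consider the partitions by boxes of one type $(i,j)$, the partitions by the dyadic cube of side $\Lambda^{-j}$ containing $a$, where $i,j\le g$, and all their common refinements. There are $Z=O(1)$ of these, each with $\Lambda^{O(1)}$ parts. Deleting the parts of measure below a suitable $\Lambda^{-O(1)}$ loses at most half the mass. Classify the remaining pairs by the $Z$ measures of their parts, rounded to powers of two, and keep the heaviest class. Its mass is $\mu_0=\Lambda^{-o(1)}$. Then repeatedly delete any part that retains less than a $\mu_0/2Z$ fraction of its original measure. This loses at most $\mu_0/2$.

From now on we consider only the surviving pairs. In each of the $Z$ partitions, all parts have the same measure up to a factor $\Lambda^{o(1)}$. So if one partition refines another, all coarse parts contain the same number of fine parts up to such a factor.

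\paragraph{Choosing a box.}
Let $F(i,j)=\log_\Lambda|\cP_{ij}|$. Then $F(0,0)=o(1)$, the increments of $F$ are at most $D+o(1)$, and the hypothesis on cells gives $F(i,j)\ge\sigma(i+j)-o(1)$.

Let $\Lambda^{f(i,j)}$ be the largest number of dyadic cubes of side $\Lambda^{-j-M}$ that are met by the slopes $a$ in one part of $\cP_{ij}$. The function $f$ takes values in $[0,DM]$ and is nonincreasing in $i$. So for each $j$, at most $DM^2$ values of $i$ have $f(i,j)-f(i+M,j)>1$. Lemma~\ref{lem:walk} thus yields a position $(i,j)$ with $i+j<m$ that satisfies both~\eqref{eq:good} and
\begin{equation}\label{eq:stable}
f(i,j)-f(i+M,j)\le1.
\end{equation}

Fix a part $B$ of $\cP_{ij}$. For large $\Lambda$ we have $\mu(B)\ge\Lambda^{-Dm}$. Let $\mu_B$ be $\mu$ conditioned on $B$, and rescale the box of type $(i,j)$ and size $\eta=\Lambda^{-i-j}$ that contains $B$. The rescaled coordinates are bounded on $B$.

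Let $t\le g-m$. Within $B$, a box of type $(i,j+t)$ confines $h'$ to a cube of side $\Lambda^{-t}$. A box of type $(i+t,j)$ confines $u'$ to a cube of side $\Lambda^{-t}$ with some corner $u_1'$, and confines $b'+a'\cdot u_1'$ to an interval of length $\Lambda^{-t}$. As $|\omega(x',h')|\le\rho/\eta\le\Lambda^{-g}$, the latter quantity equals $-z'+O(\Lambda^{-t})$. Consequently:
\begin{quote}
$(*)$ A part of $\cP_{i+t,j}$ in $B$ determines $x'$ up to $O(\Lambda^{-t})$. Conversely, the pairs of $B$ with $x'$ in a cube of side $O(\Lambda^{-t})$ meet $O(1)$ such parts. The same holds for $\cP_{i,j+t}$ and $h'$.
\end{quote}

\paragraph{Ordered incidences at a coarse scale.}
Suppose that $B$ contains $n_1$ parts $C$ of $\cP_{i+M,j}$, $n_2$ parts $C'$ of $\cP_{i,j+M}$, and $n_{12}$ nonempty intersections $C\cap C'$. By uniformity, $n_{12}\ge n_1\Lambda^{f(i+M,j)-o(1)}$. Also $n_2=O(\Lambda^{f(i,j)+M})$, since each cube of slopes leaves $\Lambda^M$ intervals for $b'$. By~\eqref{eq:stable},
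\begin{equation}\label{eq:coarse}
\frac{n_{12}}{n_1n_2}\ge\tau\Lambda^{-1-o(1)}.
\end{equation}

Represent $\mu_B$ as the image of Lebesgue measure under a step function $y\mapsto(x_y,h_y)$ on $[0,1)$, ordered so that $T(h_y)$ is nondecreasing. Call $y\in C\cap C'$ \emph{central} if at least a quarter of $C$ lies to its right and at least a quarter of $C'$ lies to its left. The central values have measure at least $1/2$, so at least $n_{12}\Lambda^{-o(1)}$ intersections contain one.

For each such intersection, at least $1/16$ of $C\times C'$ consists of pairs $(y_1,y_2)$ with $y_1>y_2$. By $(*)$, in all these pairs $x'_{y_1}$ and $h'_{y_2}$ are within $O(\tau)$ of $x'_y$ and $h'_y$. The products $C\times C'$ are disjoint, and each has area at least $\Lambda^{-o(1)}/(n_1n_2)$. By~\eqref{eq:coarse}, for a constant $C_0$ the set
\[
W=\{(y_1,y_2):\ y_1>y_2,\ \ |\omega(x'_{y_1},h'_{y_2})|\le C_0\tau\}
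\]
has area at least $\tau\Lambda^{-2}$.

The triangle $y_1>y_2$ is tiled by the squares $Y_+\times Y_-$, where $Y_-$ and $Y_+$ are the left and right halves of a dyadic interval. The squares of side less than $\tau\Lambda^{-2}$ have total area $\tau\Lambda^{-2}/2$. The sides of the others sum to $O(\log\Lambda)$. Hence some square, of side $p$, satisfies
\begin{equation}\label{eq:square}
\operatorname{area}\big(W\cap(Y_+\times Y_-)\big)=\Omega\big(p\,\tau\Lambda^{-2}/\log\Lambda\big).
\end{equation}
Choose $T_0$ such that $T(h_y)\le T_0$ on $Y_-$ and $T(h_y)\ge T_0$ on $Y_+$. Let $\beta$ be the image of Lebesgue measure on $Y_-$ under $h_y$, and $\alpha_0$ the image of Lebesgue measure on $Y_+$ under $x_y$. Both have mass $p$, and $\alpha_0$ is supported in $T_0$-rich cubes.

\paragraph{Passing to the given weights.}
In each maximal $T_0$-rich cube $Q$, redistribute the mass $\alpha_0(Q)$ in proportion to $\nu_Q$. Call the result $\alpha$. If $Q$ has side $r$, the hypothesis on point cells gives $\alpha_0(Q)\le K\Lambda^{Dm}r^\sigma$, while $\nu_Q(Q)=T_0r^\sigma$. Therefore,
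\begin{equation}\label{eq:dom}
\alpha\le K\Lambda^{Dm}\,w/T_0.
\end{equation}
Moreover, every dyadic cube of side $r\ge\eps$ has $\alpha$-measure at most $K\Lambda^{Dm}r^\sigma$. Inside a maximal rich cube this follows from the constraints on $\nu_Q$, and the measure of any other dyadic cube is unchanged. The same bound holds for $\beta$, by the hypothesis on the second kind of cells.

Now view $\alpha$ and $\beta$ in the rescaled coordinates, where the redistribution moves mass by $O(\rho/\eta)=O(\Lambda^{-g})$. We claim that
\begin{equation}\label{eq:spread}
\sqrt{\alpha^*(1/L)\,\beta^*(1/L)}=O(\Lambda^DL^{-\sigma'})\qquad\text{for }1\le L\le1/\eps.
\end{equation}
If $L\le\Lambda^{g-m}$, let $t=\lfloor\log_\Lambda L\rfloor$. By $(*)$, uniformity and~\eqref{eq:good},
\[
\alpha^*(1/L)\,\beta^*(1/L)\le\Lambda^{2F(i,j)-F(i+t,j)-F(i,j+t)+o(1)}\le\Lambda^{2\sigma'+1}L^{-2\sigma'},
\]
and $2\sigma'+1\le D+3\le2D$. If $L>\Lambda^{g-m}$, note that a cube of side $1/L$ has diameter $O(1/L)$ in the original coordinates. So both factors are $O(\Lambda^{Dm}L^{-\sigma})$, which is $O(L^{-\sigma'})$ by the choice of $g$. This proves~\eqref{eq:spread}.

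\paragraph{Descending to scale $\eps$.}
Fix smooth, nonnegative, compactly supported functions $\chi_1,\chi_2$ of integral $1$, such that $\chi_1$ is supported in $[-1,0]$ and $\chi_2$ is positive on $[-C_0-1,C_0+1]$. Let $\eps'=\eps/\eta$, so that $\eps\le\eps'\le\tau$. In the rescaled coordinates, define
\[
I_1=\iint\frac{\chi_1(\omega/\eps')}{\eps'}\,d\alpha\,d\beta,\qquad I_2=\iint\frac{\chi_2(\omega/\tau)}{\tau}\,d\alpha\,d\beta.
\]
The redistribution changes $\omega$ by less than $\tau$, so~\eqref{eq:square} gives $I_2=\Omega(p\Lambda^{-2}/\log\Lambda)$. By Fourier inversion,
\[
|I_1-I_2|\le\int|\hat\chi_1(\eps'\lambda)-\hat\chi_2(\tau\lambda)|\,|\Phi(\lambda)|\,d\lambda.
\]
The first factor is $O(\min(1,\tau|\lambda|))$, and it is also $O((\eps|\lambda|)^{-D})$. The range $|\lambda|\le1$ contributes $O(p\tau)$. On each range $L\le|\lambda|\le2L$, for $L=1,2,4,\dots$, apply Lemma~\ref{lem:fourier} and~\eqref{eq:spread}. When $L>1/\eps$, use~\eqref{eq:spread} at $1/\eps$. We obtain
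\[
|I_1-I_2|=O(p\Lambda^D)\Big(\tau+\sum_{L\le1/\eps}\min(1,\tau L)\,L^{-\zeta}+\sum_{L>1/\eps}\eps^\zeta(\eps L)^{-(D-1)/2}\Big)=O(p\Lambda^D\tau^\zeta).
\]
By the choice of $M$, this is $O(p\Lambda^{-3})$. Hence $I_1\ge p\Lambda^{-3}$ once $\Lambda$ is a sufficiently large constant.

Since $\beta$ has mass $p$, some $h$ in its support has $\alpha(S_h)=\Omega(\eps\Lambda^{-3})$. This hyperplane satisfies $T(h)\le T_0$, so~\eqref{eq:dom} yields
\[
w(S_h)=\Omega\big(\Lambda^{-Dm-3}\,\eps\,T(h)\big).
\]
This proves Lemma~\ref{lem:inc}, and with it Theorems~\ref{thm:canon}, \ref{thm:kernel} and~\ref{thm:main}. \qed

\end{document}
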